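\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\mnr}{\mathrm{min}}

\title{Limits of Learning Equal Opportunity in Sequential Lending}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the loan model of Wen, Bastani, and Topcu, an applicant is qualified if their hidden probability of repaying exceeds a threshold. We determine, up to constant factors, the cost of maintaining $\epsilon$ equal opportunity while learning in this model. We assume that each applicant stays for a large number $T$ of steps, that the bank is risk-neutral, that denials are harmless, that the threshold is the break-even point, and that repayment probabilities have unknown densities bounded above and below. First, sublinear regret is possible if $\epsilon\ge C/T$ and impossible if $\epsilon\le c/T$. Second, for $\epsilon\le c/T$, the long-run minimax regret per applicant is $\Theta(\min\{\ell,\log T\}^2+\ell/\log(eT/\ell))$, where $\ell=\min\{T,\log\frac1{\epsilon T}\}$. In contrast, exact equal opportunity costs $O(1)$ per applicant when the densities are known. Finally, for $\epsilon\le c/\sqrt{T\log T}$, the regret is linear for $\exp(\Omega(1/(T\epsilon^2)))$ episodes, and this exponent has the right order when $\epsilon\ge C/T$.
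\end{abstract}

\section{Introduction}

A bank that lends to the same person repeatedly will cut off those who default too often. Some of the people it cuts off are good borrowers who were unlucky. Equal opportunity~\citep{hardt} asks that such mistakes fall equally on the majority and the minority.

\citet{wen} extend this constraint, along with demographic parity, to Markov decision processes (MDPs). In their running example, each applicant has a hidden probability $p$ of repaying and is qualified if $p$ exceeds a threshold. They model $p$ by a Beta distribution. For unknown, fully observed, finite MDPs with state-independent individual rewards, they give an algorithm that is $\epsilon$-fair in all $N$ episodes with probability $1-\delta$. Its regret against the best $\epsilon/4$-fair policy is $O((N^{2/3}+1/\epsilon^2)\log(1/\delta))$. This guarantee is stated for demographic parity, which they treat as representative of a class that includes equal opportunity. They ask for better regret bounds, and for an analysis of what fairness costs the bank.

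This paper determines how far such a guarantee extends to equal opportunity in their loan example. We keep their notions of fair learning and regret, but replace the Beta assumption by upper and lower bounds on the density of $p$. We take the bank to be risk-neutral, denials to be harmless, and the qualified applicants to be exactly the profitable ones. Fairness and profit are then closely aligned. A bank that knows the densities can satisfy equal opportunity exactly while giving up only $O(1)$ profit per applicant, however large the horizon $T$ is (Theorem~\ref{thm:pinned}).

A bank that has to learn the densities fares differently. For large $T$ and $\ell=\min\{T,\log\frac1{\epsilon T}\}$, Theorems~\ref{thm:lower} and~\ref{thm:upper} give the following.
\begin{center}
\begin{tabular}{ll}
\hline
Tolerance & Minimax regret per applicant as $N\to\infty$\\
\hline
$\epsilon\ge C_0/T$ & $0$\\
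$\epsilon\le c_0/T$ and $\ell\le\log T$ & $\Theta(\ell^2)$\\
$\log T\le\ell\le\log^3T$ & $\Theta(\log^2T)$\\
$\log^3T\le\ell\le T$ & $\Theta(\ell/\log(eT/\ell))$\\
\hline
\end{tabular}
\end{center}
Thus, below a threshold of order $1/T$, no fair algorithm has sublinear regret. As $\epsilon$ shrinks, the cost rises, stays on a long plateau, and rises again. It ends at order $T$, which is the cost of not screening applicants at all. Above the threshold, learning is possible but can be very slow: for $\epsilon\le c_0/\sqrt{T\log T}$, the $1/\epsilon^2$ term becomes $\exp(\Theta(1/(T\epsilon^2)))$ (Theorems~\ref{thm:slow} and~\ref{thm:upper}).

\textbf{Related work.}
When the label of an accepted applicant is revealed, equal opportunity in every round is cheap. \citet{bechavod} obtain regret $\tilde O(\sqrt N+1/\beta^2)$, where $\beta$ is the gap between the tolerances of the learner and the comparator, and show that this tradeoff is tight. Sublinear regret under group fairness is also known for fully observed MDPs~\citep{satija}. In the loan example, qualification is never revealed, even by accepted applicants.

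Unobserved variables are known to obstruct fairness. \citet{kannan} prove impossibility results for latent Gaussian types, and \citet{kallus} study disparities that are only partially identified. \citet{huh} give two indistinguishable bandits that force linear regret or linear violation of counterfactual fairness. They then obtain minimax rates under an assumption that restores identification. We instead find the minimax cost in a model where identification fails.

The closest work technically is on estimating the distribution of $p$ from $T$ coin flips per individual. Only $T$ moments are identified, a fact that \citet{kline} confront in audits of discrimination. \citet{tian} show that the best Wasserstein error with unlimited data has order $1/T$. \citet{vinayak} obtain the rate $1/\sqrt{T\log N}$ for a wide range of smaller $N$. Our scales $1/T$ and $\exp(1/(T\epsilon^2))$ mirror these rates, and we borrow the use of moment matching and polynomial approximation. An estimation bound does not imply a regret bound, however. The bank chooses the policy whose fairness must be estimated, and some policies are fair under every density. Our task is to find which policies can be verified and how profitable they can be.

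Finally, our sequential tests use boundaries of the kind introduced by \citet{lai}, who showed that the Bayes regret of such bandit problems has order $\log^2T$.

\section{Equal Opportunity in the Loan MDP}

\textbf{Preliminaries.}
Fix $\theta\in(0,1)$, $B>1$, and group probabilities $w_{\maj},w_{\mnr}>0$. An \emph{instance} is a pair $M=(\mu_{\maj},\mu_{\mnr})$ of probability densities on $[0,1]$ with values in $[1/B,B]$. In each episode, an applicant arrives with a group $z\sim w$, which the bank sees, and a repayment probability $p\sim\mu_z$, which it does not. On each of $T$ steps, the bank offers or denies a loan. The $i$th loan is repaid if $X_i=1$, where the $X_i$ are independent $\mathrm{Bernoulli}(p)$ variables, and it earns the bank $X_i-\theta$. A denial earns and reveals nothing. Up to scaling, this is the model of \citet{wen} with interest $1/\theta-1$, no risk aversion, and no denial penalty.

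The timing of denials is irrelevant, so the treatment of an applicant is described by the number of loans $\sigma\in\{0,\dots,T\}$. We call $\sigma$ a \emph{rule} if each event $\{\sigma\ge i\}$ is determined by $X_1,\dots,X_{i-1}$ and independent randomness. A \emph{policy} is a pair of rules $\pi=(\sigma_{\maj},\sigma_{\mnr})$. The \emph{loan curve} of a rule and its expected reward are
\[
f_\sigma(p)=\E_p[\sigma]/T,\qquad R_\mu(\sigma)=\int_0^1(p-\theta)\,\E_p[\sigma]\,\mu(p)\,dp,
\]
and $R_M(\pi)=\sum_zw_zR_{\mu_z}(\sigma_z)$. Rewards are totals over the $T$ steps. Relative to a bank that observes $p$, a rule loses $L_\mu(\sigma)=U_\mu(\sigma)+Q_\mu(\sigma)\ge0$, where
\[
U_\mu(\sigma)=\int_0^\theta(\theta-p)\,\E_p[\sigma]\,\mu(p)\,dp,\qquad
Q_\mu(\sigma)=\int_\theta^1(p-\theta)(T-\E_p[\sigma])\,\mu(p)\,dp.
\]

\textbf{Fairness.}
An applicant is \emph{qualified} if $p\ge\theta$. Qualified applicants receive loans at the rate
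\[
\rho_\mu(\sigma)=\int_\theta^1f_\sigma\,\mu\,dp\Big/\int_\theta^1\mu\,dp.
\]

\begin{definition}
A policy satisfies $\epsilon$ \emph{equal opportunity} for $M$, written $\pi\in\Pi_\epsilon(M)$, if $|\rho_{\mu_{\maj}}(\sigma_{\maj})-\rho_{\mu_{\mnr}}(\sigma_{\mnr})|\le\epsilon$.
\end{definition}

\textbf{Reinforcement learning.}
An algorithm knows all parameters except $M$. It chooses the policy $\pi_n$ for episode $n$ using the observations from earlier episodes.

\begin{definition}
An algorithm is \emph{$(\epsilon,\delta)$-fair} if on every instance $M$, with probability at least $1-\delta$, all of $\pi_1,\dots,\pi_N$ lie in $\Pi_\epsilon(M)$. Its \emph{regret} is
\[
\mathcal R_M(N)=\E\Big[\sum_{n=1}^N\big(R_M^*-R_M(\pi_n)\big)\Big],\qquad R_M^*=\sup_{\pi\in\Pi_{\epsilon/4}(M)}R_M(\pi).
\]
\end{definition}

The policy that always lends is exactly fair on every instance and observes everything that can be observed. Thus, our lower bounds are not caused by a lack of safe exploration.

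\textbf{Conventions.}
The letters $c$ and $C$ denote positive constants that depend only on $\theta,B,w$. Without a subscript, they may change from line to line. All results assume that $\epsilon\in(0,1]$, that $\delta\in(0,1/10]$, and that $T$ exceeds such a constant. We write $a=\min\{\theta,1-\theta\}$ and $v=\theta(1-\theta)$. For $\epsilon<1/T$, let
\[
\ell=\min\Big\{T,\log\frac1{\epsilon T}\Big\},\qquad
\Psi(T,\epsilon)=\min\{\ell,\log T\}^2+\frac{\ell}{\log(eT/\ell)}.
\]

\section{Lower Bounds for Reinforcement Learning}

Let $M_0$ be the instance in which both densities are uniform.

\begin{theorem}\label{thm:lower}
There are $c_0,c>0$ such that if $\epsilon\le c_0/T$, then for every $N$, every $(\epsilon,\delta)$-fair algorithm has $\mathcal R_{M_0}(N)\ge cN\Psi(T,\epsilon)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. A rapid oscillation in the minority's density does not change the law of the data. Its effect on the minority's loan rate is a sum of boundary terms at $p=\theta$, one for each derivative of $f_\sigma-\rho_\mu(\sigma)$. A fair algorithm must make these terms small.

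The leading term forces the curve to be \emph{pinned}: a borderline applicant must receive loans at nearly the average rate of all qualified applicants. For a profitable rule this rate is close to one, so the bank must be slow to cut anyone off. This gives the first term of $\Psi$. For smaller $\epsilon$, the higher derivatives force the curve to be \emph{flat} on an interval around $\theta$. This gives the second term.

\begin{remark}
On $M_0$, both groups have the $\mathrm{Beta}(1,1)$ distribution, and the best race-blind policy is both optimal and exactly fair. The regret arises only because the bank cannot verify this. Since $B>1$ is arbitrary, any fixed amount of doubt about the Beta assumption suffices. The proof applies even if the algorithm is told the majority's density and the exact law of $(z,X_1,\dots,X_T)$, so offline data of this form does not help. There is no conflict with Theorem~5.1 of \citet{wen}, which assumes an observed state.
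\end{remark}

Slower oscillations can be detected, but only after many episodes. Appendix~\ref{app:slow} uses them to prove the next bound.

\begin{theorem}\label{thm:slow}
There are $c_0,c>0$ such that if $\epsilon\le c_0/\sqrt{T\log T}$ and $N\le\exp(c/(T\epsilon^2))$, then every $(\epsilon,\delta)$-fair algorithm has $\mathcal R_{M_0}(N)\ge cN$.
\end{theorem}

\section{Algorithm for Unknown Densities}\label{sec:alg}

To match the lower bounds, we first construct pinned and flat rules that are cheap.

\begin{theorem}\label{thm:pinned}
There is a constant $b_*$ such that the following holds whenever $b_*\le b\le(\log T)/10$. For every instance $M$ and every policy $\pi$, there is $\pi'=(\sigma'_{\maj},\sigma'_{\mnr})\in\Pi_0(M)$ with
\[
R_M(\pi')\ge R_M(\pi)-Cb^2,\qquad |f_{\sigma_z'}(\theta)-\rho_{\mu_z}(\sigma_z')|\le Ce^{-0.9b}\quad(\forall z).
\]
In particular, exact equal opportunity costs $O(1)$ per applicant when $M$ is known.
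\end{theorem}

The construction (Appendix~\ref{app:pinned}) gives a second chance to anyone who is cut off on weak evidence. Early second chances pay for themselves, and late ones are inexpensive.

\begin{theorem}\label{thm:flat}
There is $c_1>0$ such that the following holds for every integer $k\in[\log T,c_1T]$. For every density $\mu$ with values in $[1/B,B]$, there is a rule $\sigma$ such that $\rho_\mu(\sigma)=1-1/T$, the polynomial $f_\sigma-\rho_\mu(\sigma)$ has a zero of order at least $k$ at $\theta$, and $L_\mu(\sigma)\le C(k+\log^2T)$.
\end{theorem}

This rule (Appendix~\ref{app:flat}) deliberately withholds a $1/T$ fraction of loans from qualified applicants. It distributes these denials so as to cancel the derivatives of the loan curve at $\theta$. This explains the plateau. Once errors have probability about $1/T$, it is cheaper to cancel their effect than to make them rarer.

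\textbf{Algorithm.}
Like \citet{wen}, we explore and then commit. Given $\eta>0$, let $N_0=\lceil8(T+\log(N/\delta))/\eta^2\rceil$. Let $P_M$ be the law of $(z,X_1+\dots+X_T)$ under $M$.
\begin{enumerate}
\item Always lend in the first $\min\{N,N_0\}$ episodes. Let $\hat P$ be the resulting empirical estimate of $P_M$.
\item Let $\mathcal C$ be the set of instances $M'$ with $\|P_{M'}-\hat P\|_1\le\eta$.
\item Among the policies that lie in $\Pi_\epsilon(M')$ for every $M'\in\mathcal C$, choose one that maximizes, to within $T\eta$,
\[
\hat R(\pi)=\sum_{z,y}\hat P(z,y)\,\E\Big[\sum_{i\le\sigma_z}(X_i-\theta)\Bigm|X_1+\dots+X_T=y\Big].
\]
Use it in all remaining episodes.
\end{enumerate}
The conditional expectation does not depend on $p$, since the sum is a sufficient statistic. We make no claim about running time.

\begin{theorem}\label{thm:upper}
There are $c_0,C_0>0$ such that in each case below, for a suitable $\eta$ that does not depend on $M$, the algorithm is $(\epsilon,\delta)$-fair and satisfies the stated bound on every instance $M$.
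\begin{enumerate}
\item[(i)] If $\epsilon\le c_0/T$, then $\mathcal R_M(N)\le CN\Psi(T,\epsilon)+T^C(N^{2/3}+e^T/\epsilon^2)\log(N/\delta)$.
\item[(ii)] If $\epsilon\ge C_0/T$, then $\mathcal R_M(N)\le T^C\big(N^{2/3}+e^{C/(T\epsilon^2)}\big)\log(N/\delta)$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:upper} for the proof. Part (i) matches Theorem~\ref{thm:lower} as $N\to\infty$. Part (ii) shows that the threshold $1/T$ has the right order. It also matches the exponent in Theorem~\ref{thm:slow}, because $T^C=\exp(O(1/(T\epsilon^2)))$ in the range of that theorem.

\textbf{Comparison to demographic parity.}
Demographic parity compares the rates $\int_0^1f_{\sigma_z}\mu_z\,dp$, which are means of observable statistics in $[0,1]$. With $\eta=\min\{N^{-1/3},c\epsilon\}$, the same algorithm therefore has regret $O(T^2(N^{2/3}+1/\epsilon^2)\log(N/\delta))$ under that constraint, for every $\epsilon>0$. The two constraints have the same form for planning, but only demographic parity can be learned at every tolerance.

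\section{Conclusion}

In the loan model studied here, almost all of the cost of strict equal opportunity is the cost of verifying it. This cost is governed by the number of interactions with each applicant, and more applicants cannot remove it. Our bounds are tight only up to constants, so they do not locate the threshold within $[c_0/T,C_0/T]$. It would also be interesting to find the rates for smooth densities, for harmful denials, and for a qualification threshold that differs from the break-even point.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first bound the cost of pinned and flat rules. We then show that a fair algorithm must use such rules. The auxiliary lemmas used here and below are in Appendix~\ref{app:tech}.

We omit the subscript $\mu$ for the uniform density, and let $\Delta(\sigma)=L(\sigma)-\inf_{\sigma'}L(\sigma')$. On $M_0$, using the same rule for both groups is exactly fair. Hence every policy satisfies
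\begin{equation}\label{eq:regret}
R^*_{M_0}-R_{M_0}(\pi)=\sum_zw_z\Delta(\sigma_z)\ge w_{\mnr}\Delta(\sigma_{\mnr})\ge0.
\end{equation}

\paragraph{Step 1.}
Let $\nu_m$ be the test of Lemma~\ref{lem:test} with threshold $\theta$, start $m$, and levels $b_t=1+\log(T/t)$. By that lemma, $Q(\nu_m)\le T\sum_{t\in\mathcal T}e^{-2b_t}/(4t)\le1$ and $U(\nu_1)\le C\log^2T$. In particular, $\inf L\le C\log^2T$.

Fix a rule $\sigma$, and write $f=f_\sigma$, $\rho=\rho(\sigma)$, and $F=f-\rho$. For $r\le a$, we have $L(\sigma)\ge T\int_0^rx\,(f(\theta-x)+1-f(\theta+x))\,dx$. Therefore
\begin{equation}\label{eq:flatcost}
|F|\le\tfrac14\text{ on }[\theta-r,\theta+r]\quad\Longrightarrow\quad\Delta(\sigma)\ge Tr^2/4-C\log^2T.
\end{equation}
We also claim that there is a constant $u_0$ such that for $u_0\le u\le(\log T)/4$,
\begin{equation}\label{eq:pincost}
|F(\theta)|\le e^{-u}/2\quad\Longrightarrow\quad\Delta(\sigma)\ge cu^2.
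\end{equation}
Suppose first that $1-\rho\ge e^{-u}/2$. The function $1-f$ takes values in $[0,1]$ and has integral $(1-\theta)(1-\rho)$ over $[\theta,1]$. Hence $Q(\sigma)\ge T(1-\theta)^2(1-\rho)^2/2\ge c\sqrt T$, which gives the claim.

Otherwise, $1-f(\theta)\le e^{-u}$, so $\PP_\theta[\sigma\le T/2]\le2e^{-u}$. For $\sqrt{u/T}\le x\le\theta$, let $n=\lfloor vu/(2x^2)\rfloor\le T/2$. The event $\{\sigma\le n\}$ involves only the first $n$ outcomes. Their likelihood ratio under $\theta-x$ and $\theta$ has second moment $(1+x^2/v)^n\le e^{u/2}$. By Cauchy--Schwarz,
\[
\PP_{\theta-x}[\sigma\le n]\le(2e^{-u/2})^{1/2}\le\tfrac12,\qquad\text{so}\qquad\E_{\theta-x}[\sigma]\ge\frac{vu}{4x^2}.
\]
Let $m=Te^{-\alpha u}$ for a constant $\alpha\in(0,1)$. Once $\alpha u_0\ge\log4$, we have $T^{3/4}\le m\le T/4$. Consider the rule $\min\{\sigma,\nu_m\}$. Its loss $Q$ is at most $Q(\sigma)+Q(\nu_m)$. To bound its loss $U$, we bound the rule by $\nu_m$ when $\sqrt{u/T}\le\theta-p\le1/\sqrt m$, and by $\sigma$ elsewhere. With Lemma~\ref{lem:test}(b), this gives
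\[
\Delta(\sigma)\ge\int_{\sqrt{u/T}}^{1/\sqrt m}x\big(\E_{\theta-x}[\sigma]-\E_{\theta-x}[\nu_m]\big)dx-1
\ge\frac{vu}{8}(\alpha u-\log u)-C(1+\alpha u)^2.
\]
Here $C$ does not depend on $\alpha$. Taking $\alpha$ small and then $u_0$ large proves (\ref{eq:pincost}).

\paragraph{Step 2.}
For an integer $m\ge2$, define $h_m(\theta+a\cos t)=\sin(mt)$ for $t\in[0,\pi]$, and let $h_m=0$ outside $[\theta-a,\theta+a]$. For a polynomial $P$,
\begin{equation}\label{eq:orth}
\int_0^1Ph_m\,dp=a\int_0^\pi P(\theta+a\cos t)\sin t\,\sin(mt)\,dt,
\end{equation}
which vanishes if $\deg P\le m-2$. Let $\beta=1-1/B$. If $|h|\le\beta$ and $\int h=0$, then $M_h=(1,1+h)$ is an instance.

Consider a policy $\pi$ with minority rule $\sigma$, and define $F$ as in Step 1. The majority's rate is the same under $M_0$ and $M_h$. So if $\pi$ lies in both $\Pi_\epsilon(M_0)$ and $\Pi_\epsilon(M_h)$, then $|\rho_{1+h}(\sigma)-\rho|\le2\epsilon$. Since $\int_\theta^1F=0$, it follows that
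\begin{equation}\label{eq:both}
\Big|\int_\theta^1Fh\,dp\Big|=\Big|\int_\theta^1F\,(1+h)\,dp\Big|\le2\epsilon.
\end{equation}
Define
\[
G(t)=F(\theta+a\cos t)\sin t,\qquad J_m=\int_0^{\pi/2}G(t)\sin(mt)\,dt=\frac1a\int_\theta^1Fh_m\,dp.
\]
Let $\mathcal M$ be a finite set of integers, each at least $T+2$. We claim that for each $n$, with probability at least $1-3\delta$ under $M_0$, the policy $\pi_n$ satisfies
\begin{equation}\label{eq:small}
\max_{m\in\mathcal M}|J_m|\le\frac{2|\mathcal M|\epsilon}{a\beta}.
\end{equation}
To see this, let $h=\beta|\mathcal M|^{-1}\sum_{m\in\mathcal M}\xi_mh_m$ with independent uniform signs $\xi_m$. The probability of each value of $(X_1,\dots,X_T)$ is a polynomial of degree $T$ in $p$. By (\ref{eq:orth}), $\pi_n$ therefore has the same law under every $M_h$ as under $M_0$.

Now suppose that a policy in $\Pi_\epsilon(M_0)$ violates (\ref{eq:small}) at $m$. Flipping $\xi_m$ changes $\int_\theta^1Fh$ by more than $4\epsilon$. By (\ref{eq:both}), the policy lies outside $\Pi_\epsilon(M_h)$ for at least half of the sign vectors. Averaging the fairness guarantee over the signs shows that $\pi_n$ is such a policy with probability at most $2\delta$. Also, $\pi_n\notin\Pi_\epsilon(M_0)$ with probability at most $\delta$. This proves the claim.

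\paragraph{Step 3.}
We have $F(p)=\E_p[\sigma/T-\rho]$, and $\sigma$ does not depend on $X_T$. Lemma~\ref{lem:complex}(a) and $|\sin(t+is)|\le\cosh s$ give $|G(t+is)|\le e^{Ts^2/2}$. Cauchy's estimate with radius $\sqrt{j/T}$ then gives, for real $t$ and $j\ge1$,
\begin{equation}\label{eq:cauchy}
|G^{(j)}(t)|\le j!\,(eT/j)^{j/2}\le(ejT)^{j/2}.
\end{equation}
Integrate $J_m$ by parts $K$ times. The boundary terms at $0$ vanish because $G$ is odd. Thus
\begin{equation}\label{eq:expand}
\Big|mJ_m+\sum_{j=0}^{K-1}\frac{G^{(j)}(\pi/2)}{m^j}\cos\frac{(m+j)\pi}{2}\Big|\le2m\Big(\frac{\sqrt{eKT}}{m}\Big)^K.
\end{equation}
Take $K=\lceil\log T\rceil$, and let $m\ge15\sqrt{T\log T}$ be a multiple of $4$. Then $\gamma=\sqrt{eKT}/m$ satisfies $\gamma\le2\sqrt{T\log T}/m\le e^{-2}$. The term $j=0$ in (\ref{eq:expand}) is $F(\theta)$. The other terms total at most $2\gamma$ in absolute value. The right side is $2\sqrt{eKT}\gamma^{K-1}\le\gamma$. Hence
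\begin{equation}\label{eq:pin}
|F(\theta)|\le m|J_m|+6\sqrt{T\log T}/m.
\end{equation}
Apply (\ref{eq:small}) with $\mathcal M=\{4T\}$, and recall that $\epsilon T\le e^{-\ell}$. With probability at least $0.7$, we get $|F(\theta)|\le Ce^{-\ell}+2\sqrt{(\log T)/T}$. Let $u=\min\{\ell,\log T\}/4$. For small $c_0$ and large $T$, we have $u\ge u_0$, and the last bound is at most $e^{-u}/2$. By (\ref{eq:regret}) and (\ref{eq:pincost}),
\begin{equation}\label{eq:first}
\mathcal R_{M_0}(N)\ge cN\min\{\ell,\log T\}^2.
\end{equation}

\paragraph{Step 4.}
It remains to show that $\mathcal R_{M_0}(N)\ge cN\kappa$, where $\kappa=\ell/\log(eT/\ell)\le\ell$. We will choose a small constant $\omega\in(0,1)$, and then a large constant $C_1$. If $\kappa\le C_1\log^2T$, then $\kappa\le C_1\min\{\ell,\log T\}^2$, and (\ref{eq:first}) suffices. Otherwise, let $K=\lfloor\omega^2\kappa\rfloor$, so that $\log T\le K\le\omega^2T$. Since $x\log(eT/x)$ is increasing on $(0,T]$,
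\[
K\log(T/K)\le\kappa\log(eT/\kappa)=\kappa\big(\log(eT/\ell)+\log\log(eT/\ell)\big)\le2\ell.
\]
Hence $\epsilon\le e^{-\ell}\le(K/T)^{K/2}$.

Let $\mathcal M$ consist of the integers $m_{i,r}=4T+4i\lfloor T/K\rfloor+r$, for $0\le i<K$ and $r\in\{0,1\}$. They lie in $[4T,8T]$. Assume (\ref{eq:small}), which holds with probability at least $0.7$. Define
\[
A_j=\frac{G^{(j)}(\pi/2)}{T^j},\qquad P_r(y)=\sum_{j=0}^{K-1}A_j\cos\frac{(r+j)\pi}2\;y^j.
\]
By (\ref{eq:expand}) and $T\le e^K$, we have $|P_r(T/m_{i,r})|\le C^K(K/T)^{K/2}$.

For fixed $r$, the nodes $T/m_{i,r}$ lie in $[0,1]$, and nodes $i$ and $i'$ are at least $|i-i'|/(32K)$ apart. The coefficients of the $i$th Lagrange basis polynomial are therefore bounded by
\[
\frac{2^K(32K)^{K-1}}{i!\,(K-1-i)!}\le C^K.
\]
Up to sign, each $A_j$ is a coefficient of $P_0$ or $P_1$. So $|A_j|\le C_2^K(K/T)^{K/2}$ for all $j<K$, where $C_2$ does not depend on $\omega$.

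Let $y_0=\omega\sqrt{K/T}$. Since $Ty_0\ge K$, for $j<K$ we have $(Ty_0)^j/j!\le(Ty_0)^K/K!\le(e\omega\sqrt{T/K})^K$. By Taylor's theorem and (\ref{eq:cauchy}), for $|y|\le y_0$,
\[
|G(\pi/2+y)|\le K(eC_2\omega)^K+(\sqrt e\,\omega)^K\le\tfrac18,
\]
where the last inequality fixes $\omega$. Now $G(\pi/2+y)=F(\theta-a\sin y)\cos y$ and $y_0\le1$. Thus $|F|\le1/4$ within distance $ay_0/2$ of $\theta$. By (\ref{eq:flatcost}), $\Delta(\sigma)\ge a^2\omega^2K/16-C\log^2T$, which is at least $c\kappa$ for large $C_1$. Together with (\ref{eq:regret}) and (\ref{eq:first}), this proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:slow}}\label{app:slow}

We keep the notation of Appendix~\ref{app:lower}. Let $c_2=a\beta e^{-u_0}/32$, $m=4\lfloor c_2/\epsilon\rfloor$, and $h=\beta h_m$. For small $c_0$, we have $m\ge2c_2/\epsilon\ge24e^{u_0}\sqrt{T\log T}$.

\paragraph{Step 1.}
Suppose that a policy lies in both $\Pi_\epsilon(M_0)$ and $\Pi_\epsilon(M_h)$. By (\ref{eq:both}), $m|J_m|\le2m\epsilon/(a\beta)\le e^{-u_0}/4$. Then (\ref{eq:pin}) gives $|F(\theta)|\le e^{-u_0}/2$, and (\ref{eq:pincost}) gives $\Delta(\sigma_{\mnr})\ge c$.

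\paragraph{Step 2.}
Let $P(p)$ be the probability of an event determined by $X_1,\dots,X_T$, and let $\tilde G(t)=P(\theta+a\cos t)\sin t$. This function is odd, entire, and $2\pi$-periodic. By Lemma~\ref{lem:complex}(a), $|\tilde G(t+is)|\le e^{Ts^2}$. Using (\ref{eq:orth}) and shifting the contour to height $s=m/(2T)$,
\[
\Big|\int_0^1Ph\,dp\Big|\le\frac a2\Big|\int_{-\pi}^\pi\tilde G(t)e^{imt}dt\Big|\le2e^{-m^2/(4T)}\le2e^{-c_2^2/(T\epsilon^2)}.
\]
This bounds the total variation distance between single episodes under $M_0$ and $M_h$. If $N\le\exp(c_2^2/(2T\epsilon^2))$, then the distance between $N$ episodes is at most $1/10$. Under $M_0$, each $\pi_n$ thus lies in both fair sets with probability at least $1-2\delta-1/10\ge0.7$. Step 1 and (\ref{eq:regret}) complete the proof. \qed

\section{Proof of Theorem~\ref{thm:pinned}}\label{app:pinned}

We modify the rule $\sigma$ of each group separately, and then equalize the two rates. Write $\mu$ for the group's density. For real $t\in[1,T]$, let $b_t=b+\frac34\log(T/t)$, and let $n_0=Te^{-10b}\in[1,T/4]$. Let $\hat p_n$ be the mean of $X_1,\dots,X_n$. Call a history of length $n$ \emph{convincing} if
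\[
n\ge1,\qquad\hat p_n<\theta,\qquad n\,\KL(\hat p_n\|\theta)\ge b_n.
\]
By Pinsker's inequality, an unconvincing history of length $n\ge1$ has $\hat p_n\ge\theta-\sqrt{b_n/n}$.

Define a rule $\sigma^+$ as follows. If $\sigma$ stops at $n<T$ on an unconvincing history, keep lending and run a new test $\nu$ on the subsequent outcomes, so that $\sigma^+=\min\{T,n+\nu\}$. Here $\nu$ is the test of Lemma~\ref{lem:test} with threshold $\theta$, levels $b_t$, and start $m=\min\{\max\{n,1\},n_0\}$. In all other cases, $\sigma^+=\sigma$.

\paragraph{Step 1.}
We show that $\sigma^+$ rarely cuts off a qualified applicant, by a peeling argument as in \citet{garivier}. Let $p=\theta+x$ with $x\ge0$, and let $t_j=0.9^jT$.

Suppose that the history is convincing at some $n\in(0.9t_j,t_j]$. Then $\hat p_n\le q$, where $q<\theta$ solves $\KL(q\|\theta)=b_{t_j}/t_j$. (If there is no solution, the event is empty.) By Lemma~\ref{lem:kl}, this has probability at most $\exp(-0.9b_{t_j}-1.8t_jx^2)$. Adding the probability that the new test stops early gives
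\[
\PP_{\theta+x}[\sigma^+<T]\le\sum_{j\ge0:\,t_j\ge1}e^{-0.9b}(t_j/T)^{0.675}e^{-1.8t_jx^2}+\sum_{t\in\mathcal T}e^{-2b}(t/T)^{1.5}e^{-2tx^2}.
\]
Integrating over $x$ replaces each Gaussian factor by $O(t_j^{-1/2})$ or $O(t^{-1/2})$. Both $0.675$ and $1.5$ exceed $1/2$, so the sums still converge geometrically. Hence
\begin{equation}\label{eq:rare}
\PP_p[\sigma^+<T]\le Ce^{-0.9b}\quad(\forall p\ge\theta),\qquad1-\rho_\mu(\sigma^+)\le C/\sqrt T.
\end{equation}

\paragraph{Step 2.}
We show that $R_\mu(\sigma^+)\ge R_\mu(\sigma)-Cb^2$. Let $\phi_m(x)=\exp(-2(x\sqrt m-\sqrt{b_m})_+^2)$. At most $2b_m$ elements $t\in\mathcal T$ satisfy $t\ge m$, and each has $b_t\le b_m$. So Lemma~\ref{lem:test}(b) and (\ref{eq:gauss}) give
\begin{equation}\label{eq:second}
\int_0^\theta x\,\phi_m(x)\,\E_{\theta-x}[\nu]\,dx\le Cb_m^2.
\end{equation}

Consider first the second chances given at times $n>n_0$. They all have $m=n_0$ and $b_m=8.5b$. They require $\hat p_n\ge\theta-\sqrt{b_m/m}$ for some $n\ge m$. By Lemma~\ref{lem:kl}, this has probability at most $\phi_m(x)$ when $p=\theta-x$. Extra loans to qualified applicants only help. By (\ref{eq:second}), these second chances cost at most $Cb^2$ in total.

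Now fix an unconvincing history of length $n\le n_0$, so that $m=\max\{n,1\}$. Let $\Lambda(p)$ be its probability under $p$ divided by its probability under $\theta$. Its contribution to $R_\mu(\sigma^+)-R_\mu(\sigma)$ is a nonnegative multiple of
\begin{equation}\label{eq:contrib}
\int_0^1(p-\theta)\,\Lambda(p)\,\E_p[\min\{\nu,T-n\}]\,\mu(p)\,dp.
\end{equation}
We claim that this integral is nonnegative.

For the negative part, we check that $\Lambda(\theta-x)\le e^{b_m}\phi_m(x)$. This is clear if $n=0$. Otherwise, $\log\Lambda(p)=n\KL(\hat p_n\|\theta)-n\KL(\hat p_n\|p)$. If $\hat p_n<\theta$, the first term is less than $b_n$, and Pinsker's inequality applied to the second gives the bound. If $\hat p_n\ge\theta$, then Lemma~\ref{lem:kl}(a) gives $\Lambda(\theta-x)\le e^{-2nx^2}$. By (\ref{eq:second}), the negative part of (\ref{eq:contrib}) is at most $Cb_m^2e^{b_m}$.

For the positive part, take $p=\theta+x$ with $a/4\le x\sqrt m\le a/2$. The derivative of $\log\Lambda$ at $\theta$ is $\sum_{i\le n}(X_i-\theta)/v\ge-\sqrt{mb_m}/v$. Its second derivative on $[\theta,\theta+a/2]$ is at least $-Cm$. Hence $\Lambda(p)\ge e^{-C\sqrt{b_m}}$. Also, $\PP_p[\nu=T]\ge1/2$ and $T-n\ge T/2$. So the positive part is at least $c\,(T/m)\,e^{-C\sqrt{b_m}}$.

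Since $m\le n_0$, we have $b_m\ge8.5b$, and therefore $\log(T/m)=\frac43(b_m-b)\ge\frac76b_m$. For large $b_*$, the positive part exceeds the negative part, as claimed.

\paragraph{Step 3.}
By (\ref{eq:rare}), the two groups' rates now differ by at most $C/\sqrt T$. We lower the larger one. Let $H\in(T/4,T/2]$ be as in Appendix~\ref{app:tech}, and let $s=C_3\sqrt{b/H}$ for a constant $C_3\ge1$. For large $T$, we have $\theta+4s\le1$. Let $\sigma^-=\min\{\sigma^+,H\}$ if $\hat p_H\in[\theta+s,\theta+4s]$, and let $\sigma^-=\sigma^+$ otherwise. This is a rule, since $\hat p_H$ matters only after $H$ loans have been given.

For $p\in[\theta+2s,\theta+3s]$, Hoeffding's inequality and (\ref{eq:rare}) show that with probability at least $1/2$, both $\sigma^+=T$ and $\sigma^-=H$. So the loan curve drops by at least $1/4$ on this interval, and the rate drops by at least $s/(4B)$. For large $C_3$, this exceeds the gap between the groups. The reward drops by at most
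\[
BT\int_0^\infty x\,e^{-2H(x-4s)_+^2}dx\le Cb,
\]
and the loan curve at $\theta$ drops by at most $e^{-2b}$.

A suitable random mixture of $\sigma^+$ and $\sigma^-$ therefore equalizes the rates exactly. The common rate is at least $1-C/\sqrt T\ge1-Ce^{-b}$, and both loan curves are at least $1-Ce^{-0.9b}$ at $\theta$. This proves the two bounds. The last sentence of the theorem is the case $b=b_*$. \qed

\section{Proof of Theorem~\ref{thm:flat}}\label{app:flat}

Let $H$ be as in Appendix~\ref{app:tech}, let $Y=X_1+\dots+X_H$, and let $s=C_4\sqrt{k/H}$ for a large constant $C_4$. Choose $c_1$ small enough that $s\le a/4$. Call a value $y\in\{0,\dots,H\}$ \emph{low} if $y<H(\theta-s)$, \emph{high} if $y>H(\theta+s)$, and \emph{central} otherwise.

\paragraph{Step 1.}
Let $g$ be a function on the low and high values with $|g|\le1$. We claim that $g$ extends to the central values, with $|g|\le T^{-2}$ there, so that $p\mapsto\E_p[g(Y)]$ has a zero of order at least $k$ at $\theta$.

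The $j$th derivative of $p^y(1-p)^{H-y}$ at $\theta$ equals $\theta^y(1-\theta)^{H-y}$ times a polynomial in $y$ of degree at most $j$. So it suffices to arrange that $\E_\theta[g(Y)P(Y)]=0$ for all polynomials $P$ of degree less than $k$. Let $E$ be the event that $Y$ is central. By Cauchy--Schwarz, Hoeffding's inequality, Lemma~\ref{lem:cited}(b), and $k\ge\log T$,
\[
\E_\theta\big[|P(Y)|\I_{E^c}\big]\le\sqrt2\,e^{-C_4^2k}C^k\,\E_\theta|P(Y)|\le\tfrac12T^{-2}\,\E_\theta|P(Y)|.
\]
Hence $\E_\theta[|P(Y)|\I_{E^c}]\le T^{-2}\E_\theta[|P(Y)|\I_E]$. The linear functional $P(Y)\I_E\mapsto-\E_\theta[g(Y)P(Y)\I_{E^c}]$ is thus well defined, and has norm at most $T^{-2}$ with respect to $L^1(\PP_\theta)$. By the Hahn--Banach theorem, it is represented by a function on the central values that is bounded by $T^{-2}$. This function is the required extension.

\paragraph{Step 2.}
Let $\nu$ be the test of Lemma~\ref{lem:test} with threshold $\theta-s$, start $1$, and levels $b_t=\log T$. It is a function of $X_1,\dots,X_H$, so
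\[
D_0(y)=\E[1-\nu/T\mid Y=y],\qquad D_1(y)=\E[1-\min\{\nu,H\}/T\mid Y=y]
\]
do not depend on $p$. Clearly $D_1\ge1/2$. If $y$ is not low, Hoeffding's inequality for sampling without replacement gives $D_0(y)\le|\mathcal T|T^{-2}\le1/(2T)$.

We apply Step 1 twice. Let $g_1$ extend the function that is $D_0-1/T$ on low values and $0$ on high values. Let $g_2$ extend the function that is $0$ on low values and $1$ on high values. For $p\ge\theta$, we have $|\E_p[g_1(Y)]|\le2T^{-2}$ and $\E_p[g_2(Y)]\ge-T^{-2}$. For $p\ge(1+\theta)/2\ge\theta+2s$, we have $\E_p[g_2(Y)]\ge1/2$. So there is $\lambda$ with $|\lambda|\le CT^{-2}$ such that
\begin{equation}\label{eq:balance}
\int_\theta^1\E_p[g_1(Y)+\lambda g_2(Y)]\,\mu(p)\,dp=0.
\end{equation}
Let $D=1/T+g_1+\lambda g_2$. On low values, $D=D_0$. On all other values, $D_0\le1/(2T)\le D\le2/T<D_1$.

\paragraph{Step 3.}
The rule $\sigma$ follows $\nu$, with one change. If $\nu$ has not stopped by time $H$ and $Y$ is not low, then $\sigma$ stops at $H$ with probability $(D(Y)-D_0(Y))/(D_1(Y)-D_0(Y))$. Then $1-f_\sigma(p)=\E_p[D(Y)]$. By Step 1, $f_\sigma-(1-1/T)$ has a zero of order at least $k$ at $\theta$. By (\ref{eq:balance}), $\rho_\mu(\sigma)=1-1/T$, which also gives $Q_\mu(\sigma)\le1$.

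Finally, $U_\mu(\sigma)\le U_\mu(\nu)$. Applicants with $\theta-2s\le p\le\theta$ contribute at most $2BTs^2\le Ck$. For smaller $p$, we have $\theta-p\le2(\theta-s-p)$, so Lemma~\ref{lem:test}(b) bounds their contribution by $C\log^2T$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix an instance $M$ and an integer $d\le T/2$, and let $c_3=(1-\theta)/(8B^2)$. Call a policy $\pi\in\Pi_{\epsilon/4}(M)$ \emph{verifiable} if for each $z$ there is a polynomial $q_z$ of degree at most $d$, bounded by $3T$ on $[0,1]$, such that
\[
\int_0^1|g_z-q_z|\,dp\le c_3\epsilon,\qquad\text{where }g_z(p)=\big(f_{\sigma_z}(p)-\rho_{\mu_z}(\sigma_z)\big)\,\I[p\ge\theta].
\]
We show that the algorithm competes with every verifiable policy. We then exhibit a good verifiable policy in each case.

\paragraph{Step 1.}
Set $\eta=\min\{N^{-1/3},c_4\epsilon T^{-3}e^{-d^2/T}\}$ for a small constant $c_4$. By Hoeffding's inequality and a union bound over the $2^{2T+2}$ events,
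\[
\PP[M\notin\mathcal C]\le2^{2T+2}e^{-N_0\eta^2/2}\le\delta/N.
\]
Thus the algorithm is $(\epsilon,\delta)$-fair.

Suppose that $M\in\mathcal C$. Let $\pi$ be verifiable, and let $M'=(\mu'_{\maj},\mu'_{\mnr})\in\mathcal C$. The Chebyshev coefficients of $q_z$ are bounded by $6T$. By Lemma~\ref{lem:cited}(c), $q_z(p)=\E_p[\psi_z(X_1+\dots+X_T)]$ for some $\psi_z$ with $|\psi_z|\le12T^3e^{d^2/T}$. Since $\int g_z\mu_z=0$ and $\|P_M-P_{M'}\|_1\le2\eta$,
\[
\Big|\int g_z\mu_z'\Big|\le B\int|g_z-q_z|+\Big|\int q_z(\mu'_z-\mu_z)\Big|\le Bc_3\epsilon+\frac{24T^3e^{d^2/T}\eta}{w_z}\le\frac{(1-\theta)\epsilon}{4B}.
\]
Dividing by $\int_\theta^1\mu_z'\ge(1-\theta)/B$ gives $|\rho_{\mu'_z}(\sigma_z)-\rho_{\mu_z}(\sigma_z)|\le\epsilon/4$. Hence $\pi\in\Pi_\epsilon(M')$, so $\pi$ is among the policies the algorithm considers.

Moreover, $|\hat R-R_M|\le T\eta$ for all policies. So the chosen policy has reward at least $R_M(\pi)-3T\eta$. No episode has regret more than $T$, and therefore
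\begin{align}
\mathcal R_M(N)&\le N(R^*_M-R_M(\pi))+3TN\eta+TN_0+T\delta\nonumber\\
&\le N(R^*_M-R_M(\pi))+T^C\big(N^{2/3}+e^{2d^2/T}/\epsilon^2\big)\log(N/\delta).\label{eq:master}
\end{align}
This bound also holds if $N\le N_0$.

\paragraph{Step 2.}
For part (ii), let $d=\lceil C_5/\epsilon+5\sqrt{T\log T}\rceil$ and $C_0=4C_5$, so that $d\le T/2$. Lemma~\ref{lem:approx} with $k=1$ applies to every rule, and gives error at most $C/d+2T^{-2}$. For large $C_5$, this is at most $c_3\epsilon$. So every policy in $\Pi_{\epsilon/4}(M)$ is verifiable. Now use (\ref{eq:master}), noting that $e^{2d^2/T}/\epsilon^2\le T^Ce^{C/(T\epsilon^2)}$.

\paragraph{Step 3.}
For part (i), let $d=\lfloor T/2\rfloor\ge T/3$. By (\ref{eq:master}), it suffices to find a verifiable $\pi$ with $R_M^*-R_M(\pi)\le C\Psi$. Let $c_5$ be a small constant. There are three cases, and in the first two we have $\epsilon=e^{-\ell}/T$.

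\emph{Case $\ell\le(\log T)/20$.} Apply Theorem~\ref{thm:pinned} with $b=2\ell$ to a policy with reward at least $R_M^*-1$. The result is exactly fair and has reward at least $R_M^*-C\ell^2$. Lemma~\ref{lem:approx} with $k=1$ gives error at most
\[
\frac CT\big(e^{-1.8\ell}+T^{-1/2}\big)+2Te^{-T/72}.
\]
For small $c_0$ and large $T$, this is at most $c_3\epsilon$.

\emph{Case $(\log T)/20<\ell\le c_5T$.} Let $k_0=4\ell/\log(T/\ell)$ and $k=\lceil\max\{k_0,\log T\}\rceil$. For small $c_5$, we have $k\le\min\{c_1,1/24\}T$. Apply Theorem~\ref{thm:flat} to each group. The resulting policy is exactly fair and loses at most $C(k+\log^2T)\le C\Psi$. Lemma~\ref{lem:approx} gives error at most
\[
\frac3T(C_6k/T)^{k/2}+2Te^{-T/72}
\]
for a constant $C_6$. For small $c_5$, we also have $k\le T/(eC_6)$ and $C_6k_0\le\ell$. The function $x\mapsto(C_6x/T)^{x/2}$ is decreasing on $(0,T/(eC_6)]$. Hence $(C_6k/T)^{k/2}\le(\ell/T)^{k_0/2}=e^{-2\ell}$. Taking $c_5\le1/200$, the error is at most $4e^{-2\ell}/T\le c_3\epsilon$.

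\emph{Case $\ell>c_5T$.} The policy that always lends has $g_z=0$ and loses at most $T\le C\Psi$. \qed

\section{Technical Lemmas}\label{app:tech}

Let $\mathcal T$ be the set of powers of two in $[1,T/2]$, and let $H=\max\mathcal T$. We write $\KL(q\|p)$ for the divergence between Bernoulli distributions.

\begin{lemma}[Known results]\label{lem:cited}
\leavevmode
\begin{enumerate}
\item[(a)] \citep{hoeffding} The sum of $n$ independent variables in $[0,1]$ exceeds its mean by $y\ge0$ or more with probability at most $e^{-2y^2/n}$. The same holds for the lower tail, and for $n$ draws without replacement from a finite population in $[0,1]$.
\item[(b)] \citep[Chapter~10]{odonnell} A polynomial $P$ of degree at most $k$ in independent $\mathrm{Bernoulli}(\theta)$ variables satisfies $(\E P^2)^{1/2}\le C^k\,\E|P|$, where $C$ depends only on $\theta$.
\item[(c)] \citep[Lemma~4.4]{vinayak} For $m<T$, the Chebyshev polynomial of degree $m$, shifted to $[0,1]$, equals $\sum_{y=0}^T\psi(y)\binom Typ^y(1-p)^{T-y}$ with $|\psi(y)|\le(T+1)e^{m^2/T}$.
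\end{enumerate}
\end{lemma}

The next two lemmas are standard. We include their short proofs.

\begin{lemma}\label{lem:kl}
(a) If $\theta$ lies between $q$ and $p$, then $\KL(q\|p)\ge\KL(q\|\theta)+2(p-\theta)^2$.
(b) If $q\le p$ and $m>0$, then $\PP_p[\exists n\ge m:\hat p_n\le q]\le e^{-m\KL(q\|p)}\le e^{-2m(p-q)^2}$, where $\hat p_n$ is the mean of $X_1,\dots,X_n$. The symmetric bound holds for $q\ge p$.
\end{lemma}

\begin{proof}
For (a), we have $\KL(q\|p)-\KL(q\|\theta)-\KL(\theta\|p)=(q-\theta)\log\frac{\theta(1-p)}{p(1-\theta)}\ge0$. Now apply Pinsker's inequality. For (b), the likelihood ratio of $q$ to $p$ is a nonnegative martingale under $p\in(0,1)$. It is at least $e^{n\KL(q\|p)}$ when $\hat p_n\le q$, so the maximal inequality applies. The cases $p\in\{0,1\}$ are immediate.
\end{proof}

\begin{lemma}\label{lem:complex}
Let $F(p)=\E_p[\varphi(X_1,\dots,X_n)]$ with $|\varphi|\le1$, viewed as a polynomial on $\mathbb C$.
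(a) If $[x-r,x+r]\subseteq[0,1]$, then $|F(x+r\cos(t+is))|\le(\cosh s)^n\le e^{ns^2/2}$ for real $t,s$.
(b) For $\zeta\in\mathbb C$, $|F(\theta+\zeta)|\le(1+|\zeta|^2/v)^{n/2}$.
\end{lemma}

\begin{proof}
For (a), note that $|F(p)|\le(|p|+|1-p|)^n$. With $\zeta=(t+is)/2$, the point in question is $p=(x+r)\cos^2\zeta+(x-r)\sin^2\zeta$. Hence $|p|+|1-p|\le|\cos\zeta|^2+|\sin\zeta|^2=\cosh s$. For (b), apply Cauchy--Schwarz to $F(\theta+\zeta)=\E_\theta[\varphi\prod_i(1+\zeta(X_i-\theta)/v)]$.
\end{proof}

\begin{lemma}\label{lem:test}
Fix a threshold $\vartheta\in(0,1)$, a start $m\in[1,T/4]$, and levels $b_t\ge1$. Let $\nu$ be the first $t\in\mathcal T$ with $t\ge m$ and $\sum_{i\le t}(X_i-\vartheta)\le-\sqrt{tb_t}$, or $\nu=T$ if there is none. For $x\ge0$, with sums over $t\in\mathcal T$ such that $t\ge m$:
\begin{enumerate}
\item[(a)] $\PP_{\vartheta+x}[\nu<T]\le\sum_te^{-2b_t-2tx^2}$.
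\item[(b)] $\E_{\vartheta-x}[\nu]\le2m+r(x)$, where $r\ge0$ and $\int_0^\infty x\,r(x)\,dx\le6\sum_tb_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Hoeffding's inequality and a union bound. For (b), the first check occurs before time $2m$, and $T<4H$. So $\nu\le2m+\sum_t3t\,\I[\nu>t]$. By Hoeffding's inequality, we may take $r(x)=\sum_t3t\exp(-2(x\sqrt t-\sqrt{b_t})_+^2)$. Finally, for $b\ge1$ and $t>0$,
\begin{equation}\label{eq:gauss}
\int_0^\infty tx\,e^{-2(x\sqrt t-\sqrt b)_+^2}dx=\frac b2+\frac14+\sqrt{\frac{\pi b}8}\le2b,
\end{equation}
which gives the bound on the integral.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $\sigma$ be a rule, let $\rho\in[0,1]$, and let $F=f_\sigma-\rho$. Suppose that $F-F(\theta)$ has a zero of order at least $k\ge1$ at $\theta$, and let $8k\le d\le T$. Then there is a polynomial $q$ of degree at most $d$, bounded by $3T$ on $[0,1]$, such that
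\[
\int_0^1\big|F(p)\I[p\ge\theta]-q(p)\big|\,dp\le\frac{C^k}{d}\Big(|F(\theta)|+\Big(\frac{\sqrt{kT}}d\Big)^k\Big)+2Te^{-d^2/(8T)}.
\]
\end{lemma}

\begin{proof}
We multiply a truncation of $F$ by a polynomial approximation of the step function.

By Lemma~\ref{lem:complex}(a) and a contour shift to height $n/T$, the $n$th Chebyshev coefficient of $F$ on $[0,1]$ is at most $2e^{-n^2/(2T)}$ in absolute value. Let $\tilde F$ be the part of the expansion with $n\le d/2$. Since $\deg F\le T$, we have $|F-\tilde F|\le2Te^{-d^2/(8T)}$ and $|\tilde F|\le3T$ on $[0,1]$.

For the step function, we use a Jackson-type kernel. Let $m$ be the largest odd integer with $m\le d/(4k+4)$, so that $1/m\le24k/d$. Then $V(x)=\sin(m\arcsin x)/(mx)$ is a polynomial of degree $m-1$. It satisfies $|V(x)|\le\min\{1,1/(m|x|)\}$ on $[-1,1]$, and $V(x)\ge2/\pi$ for $|x|\le1/m$. Let $W$ have density proportional to $V^{2k+2}$ on $[-1,1]$. Its distribution function $S$ is a polynomial of degree at most $d/2$ on this interval. For $1\le j\le k+1$, the bounds on $V$ give
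\[
\int_{-1}^1|x|^{j-1}\big|S(x)-\I[x\ge0]\big|\,dx=\frac{\E|W|^j}{j}\le\frac{4m^{-j-1}}{(2/m)(2/\pi)^{2k+2}}\le\frac{C^k}{m^j}.
\]

By Lemma~\ref{lem:complex}(b), $|F(\theta+\zeta)-F(\theta)|\le e^{k/(2v)}$ for $|\zeta|\le\sqrt{k/T}$. The Schwarz lemma then gives
\[
|F(\theta+x)|\le|F(\theta)|+e^{k/(2v)}\big(|x|\sqrt{T/k}\big)^k
\]
for $|x|\le\sqrt{k/T}$. This also holds at all other points of $[0,1]$, where $|F|\le1$.

Take $q(p)=\tilde F(p)S(p-\theta)$. The integrand in the statement is at most $|F(p)|\,|\I[p\ge\theta]-S(p-\theta)|+|F(p)-\tilde F(p)|$. The last two displays, with $j=1$ and $j=k+1$, give the stated bound.
\end{proof}

\end{document}
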